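\documentclass[12pt]{amsart}
\usepackage[vmargin=2.6cm,hmargin=2.2cm]{geometry}
\usepackage{amssymb,enumerate,times}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks[3]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill{$\Box$}\medskip}

\title[LQ with a degenerate terminal weight]{Integrability thresholds for the terminal weight in singular stochastic linear quadratic control with controlled jump size}
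\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper concerns the scalar cone-constrained stochastic linear-quadratic problem with regime switching, controlled jump size, bounded random coefficients and nonnegative weights. When the control weights are singular, its known solution requires the terminal weight $G$ to be bounded away from zero. We determine how far this can be relaxed to a moment condition. Suppose that the cones are convex, the jump intensity is finite, and every control direction is, uniformly, either penalized or exposed to noise. Then a unique square-integrable optimal control exists if $\exp(\lambda G^{-1/2})$ is integrable for a sufficiently large $\lambda$. If the weight of the diffusion control is uniformly positive, so that only the jump-size control is singular, then integrability of $\exp(\lambda G^{-1/3}\log^{2/3}(e+1/G))$ for a sufficiently large $\lambda$ is enough. Counterexamples with one noise and a nonnegative control show that both statements fail for small $\lambda$. Thus the two powers and the logarithmic factor are exact, and finiteness of all moments of $1/G$ does not suffice. In the Poisson example, with intensity $\nu$, horizon $T$ and $G\le1$, the critical $\lambda$ has exact order $(\nu T)^{1/3}$.
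\end{abstract}

\maketitle

\subsection*{Keywords:} linear-quadratic control; controlled jump size; cone constraint; degenerate terminal weight; Bellman function; nonexistence of optimal controls.
\subsection*{Mathematics Subject Classification (2020):} 49N10. 60G44. 60J76. 93E20.

\section{Introduction}

Stochastic linear-quadratic (LQ) control goes back to Wonham \cite{Wo} and, for random coefficients, to Bismut \cite{Bi}. Unlike a deterministic problem, a stochastic one can have an optimal control although the control costs nothing, because the control creates noise and the terminal cost charges for that noise. Kohlmann and Tang \cite{KT} treated this singular case with random coefficients. Hu and Zhou \cite{HZ} added cone constraints, and Hu, Shi and Xu added regime switching \cite{HSX} and jumps \cite{HSX4}. Shi and Xu \cite{SX} combined these features and introduced, besides the diffusion control, a second control which depends on the jump size. They obtained an optimal feedback in three singular cases: the singular control is the diffusion control (Case I), both controls (Case II), or the jump-size control (Case III). In each case they assume $G\ge\delta>0$ for the terminal weight.

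For unconstrained problems, positivity of the weights has been replaced by uniform convexity of the cost; see Sun, Xiong and Yong \cite{SXY} and, with jumps, Ding, Wen, Xiong and Zhang \cite{DWXZ}. Uniform convexity generally fails once $G$ can approach zero (Remark \ref{rem:free}). Zhang, Yang and Meng \cite{ZYM} recently characterized the value of unconstrained Brownian problems without it. They also showed that the penalized controls converge when an optimal control exists and blow up in $L^2$ otherwise; compare Sun, Li and Yong \cite{SLY} for deterministic coefficients. This alternative does not say which case occurs for a given $G$. In quadratic hedging, attainment is usually secured either by weighted norm inequalities, as in Delbaen et al.\ \cite{DMSSS}, or by enlarging the class of strategies, as in \v{C}ern\'y and Kallsen \cite{CK} and Czichowsky and Schweizer \cite{CS}.

In this paper we keep the model and the square-integrable controls of \cite{SX}, and ask which integrability of $1/G$ can replace $G\ge\delta$. The answer depends on which control is singular. For convex cones, the thresholds are
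\begin{align}
\E\exp\big(\lambda G^{-1/2}\big)<\infty&\qquad\text{in Cases I and II},\label{i1}\\
\E\exp\big(\lambda G^{-1/3}\log^{2/3}(e+1/G)\big)<\infty&\qquad\text{in Case III}.\label{i2}
\end{align}

Our first contribution, Theorem \ref{main}, is that these conditions give a unique optimal control when the cones are convex and $\lambda$ is large in terms of the data. The proof rests on an estimate of the optimal control that is independent of the lower bound of $G$. This estimate holds for arbitrary closed cones. Convexity is used only to pass to the limit, and we do not claim existence for nonconvex cones or treat the limiting Riccati equations.

Our second contribution, Theorem \ref{counter}, is that neither condition suffices when $\lambda$ is small. The counterexamples minimize $\E[GX_T^2]$ subject to $\mathrm{d}X=u\dd S$ and $u\ge0$, where $S$ is one Brownian motion or one compensated Poisson process. So, among moment conditions on $G$, only the value of $\lambda$ in \eqref{i1} and \eqref{i2} is left to improve. For the Poisson problem we determine that value up to an absolute factor (Corollary \ref{critical}). To our knowledge, neither threshold was known, with or without constraints.

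Several ideas come from elsewhere. The estimate uses Burkholder's method of special functions \cite{Bu}, applied to the optimal state and its adjoint. The examples adapt the staircase laminates of Faraco \cite{Fa}. Condition \eqref{i1} was suggested by the theory of exponentially integrable distortion of David \cite{Da}, Iwaniec and Sbordone \cite{IS}, and Astala, Gill, Rohde and Saksman \cite{AGRS}. We know no counterpart of \eqref{i2} there. It arises from the finite jump intensity: each step of a staircase must wait for a jump, and all steps must fit into $[0,T]$.

Section \ref{sec:form} describes the problem and the assumptions. Section \ref{sec:solv} proves solvability, and Section \ref{sec:ex} constructs the counterexamples.

\section{Problem formulation}\label{sec:form}

Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\PP)$. Let $\mathbb F=(\mathcal F_t)$ be the augmented filtration of the following mutually independent objects.
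\begin{itemize}
\item An $n_1$-dimensional Brownian motion $W$.
\item Poisson random measures $N_1,\dots,N_{n_2}$ on $\R_+\times\cZ$ with the same compensator $\nu(\mathrm dz)\dd t$, where $0<\nu(\cZ)<\infty$. The vector of compensated measures is $\tilde N$.
\item A time-homogeneous Markov chain $\alpha$ with finitely many states and a given initial state.
\end{itemize}
The real-valued state satisfies $X_0=x_0$ and
\begin{equation}\label{state}
\begin{split}
\mathrm dX_t={}&\Big[AX_{t-}+B_1^\top u_1+\int_\cZ B_2(z)^\top u_2(z)\,\nu(\mathrm dz)\Big]\dd t+[CX_{t-}+Du_1]^\top\dd W_t\\
&+\int_\cZ[E(z)X_{t-}+F(z)u_2(z)]^\top\tilde N(\mathrm dt,\mathrm dz).
\end{split}
\end{equation}
Let $\Pi_1\subset\R^{m_1}$ and $\Pi_2\subset\R^{m_2}$ be nonempty closed cones. The admissible set $\mathcal U$ consists of the predictable pairs $u=(u_{1,t},u_{2,t}(z))$ with values in $\Pi_1\times\Pi_2$ and
\[
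\|u\|^2:=\E\int_0^T\Big[|u_1|^2+\int_\cZ|u_2|^2\dd\nu\Big]\dd t<\infty .
\]
The LQ problem is
\begin{equation}\label{LQ}
\text{minimize}\quad J(u;x_0):=\E\Big[GX_T^2+\int_0^Tf_t\dd t\Big]\quad\text{over }u\in\mathcal U,
\end{equation}
where
\[
f:=QX^2+u_1^\top R_1u_1+\int_\cZ u_2^\top R_2u_2\dd\nu .
\]
In \cite{SX} the coefficients have the form $A_t=A_t^{\alpha_{t-}},\dots,G=G^{\alpha_T}$. We do not need this form.

\begin{assumption}\label{A0}
The coefficients $A,B_1,B_2,C,D,E,F,Q,R_1,R_2$ are bounded and predictable (jointly with $z$ where it occurs), and $G$ is bounded and $\mathcal F_T$-measurable. Moreover $Q,G\ge0$, and $R_1,R_2$ are symmetric and nonnegative definite.
\end{assumption}

We add one of two nondegeneracy conditions, in which $\delta>0$ is a constant and $I$ is an identity matrix.

\begin{assumption}[General singular case]\label{A1}
$R_1+D^\top D\ge\delta I$ and $R_2+F^\top F\ge\delta I$.
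\end{assumption}

\begin{assumption}[Singular jump-size control]\label{A2}
$R_1\ge\delta I$ and $R_2+F^\top F\ge\delta I$.
\end{assumption}

Besides $G\ge\delta$, the singular cases of \cite{SX} require two matrices to be uniformly positive: $D^\top D$ and $R_2$ in Case I, $D^\top D$ and $F^\top F$ in Case II, and $R_1$ and $F^\top F$ in Case III. So all three imply Assumption \ref{A1}, and Case III implies Assumption \ref{A2}.

\subsection*{Notation}
We write $\E_t=\E[\,\cdot\mid\mathcal F_t]$ and use the decreasing functions
\[
\psi_1(s)=s^{-1/2},\qquad \psi_2(s)=s^{-1/3}\log^{2/3}(e+1/s),\qquad \psi_1(0)=\psi_2(0)=\infty .
\]
The \emph{data} are $T$, $\nu(\cZ)$, $\delta$, the dimensions, and a common bound, at least $1$, for the coefficients and $G$. A positive lower bound for $G$ is not part of the data. The letter $c$ stands for positive constants that depend only on the data. Relations between integrands hold almost everywhere.

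\section{Solvability with a degenerate terminal weight}\label{sec:solv}

\begin{theorem}\label{main}
Let Assumptions \ref{A0} and \ref{A1} (resp.\ \ref{A2}) hold, and let $\psi=\psi_1$ (resp.\ $\psi=\psi_2$). There are constants $\lambda,c>0$, depending only on the data, with the following properties.
\begin{enumerate}[(i)]
\item If $\operatorname{ess\,inf}G>0$, then every optimal control satisfies
\begin{equation}\label{apriori}
\|u\|^2\le c\,x_0^2\,\E\, e^{\lambda\psi(G)} .
\end{equation}
\item If $\Pi_1,\Pi_2$ are convex and $\E\, e^{\lambda\psi(G)}<\infty$, then problem \eqref{LQ} has a unique optimal control for every $x_0$, and it satisfies \eqref{apriori}.
\end{enumerate}
\end{theorem}

We prepare the proof with six lemmas. The first reduces \eqref{apriori} to an estimate of $\E X_T^2$.

\begin{lemma}\label{coercive}
For every $x_0$ and every square-integrable control $u$, constrained or not,
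\[
\|u\|^2\le c\,\big(J(u;x_0)+\E X_T^2\big).
\]
\end{lemma}
\pf
Apply It\^o's formula to $X^2$ on $[t,T]$ and add the control costs, whose expectation is at most $J(u;x_0)$. Assumption \ref{A1}, which holds in both cases, and Young's inequality give
\[
\E X_t^2+\tfrac\delta4\|u\one_{[t,T]}\|^2\le \E X_T^2+J(u;x_0)+c\int_t^T\E X_s^2\dd s .
\]
Gronwall's inequality finishes the proof.
\eof

In proving (i) we may assume $C=0$. Indeed, put $\rho_t=\exp(\int_0^tC^\top\mathrm dW-\int_0^t|C|^2\dd s)$ and $\mathrm d\tilde\PP=\rho_T^2\dd\PP$. Under $\tilde\PP$, the process $W-2\int C\dd t$ is a Brownian motion, $N$ and $\alpha$ keep their compensators, and martingale representation persists \cite[Theorem III.5.24]{JS}. These facts, and the absence of simultaneous jumps among $N_1,\dots,N_{n_2},\alpha$, are all that we use about the probability space. The pair $(X/\rho,u/\rho)$ solves \eqref{state} with the new Brownian motion and with $(A,B_1,C)$ replaced by $(A+\frac12|C|^2,B_1+D^\top C,0)$. The constraints, the cost and the norm of the control are preserved. Finally $\tilde\E e^{\lambda\psi(G)}\le c\,\E e^{2\lambda\psi(G)}$ by the Cauchy--Schwarz inequality, so the reduction only doubles $\lambda$.

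Until the proof of (i) is complete, we assume that $C=0$, that $G\ge g_0$ for some constant $g_0>0$, and that $(X,u)$ is an optimal pair. Let $(Y,Z,K,L)$ be the square-integrable solution of the linear adjoint equation
\[
\mathrm dY=-\Big[AY+\int_\cZ E^\top K\dd\nu+QX\Big]\dd t+Z^\top\mathrm dW+\int_\cZ K^\top\tilde N(\mathrm dt,\mathrm dz)+\mathrm dL,\qquad Y_T=GX_T .
\]
Here $L$ is a stochastic integral against the compensated jump measure of $\alpha$.

\begin{lemma}\label{adjoint}
We have
\begin{equation}\label{stat}
u_1^\top(R_1u_1+B_1Y_-+D^\top Z)=0,\qquad u_2^\top(R_2u_2+B_2Y_-+F^\top K)=0 .
\end{equation}
There are $M,c_1\ge1$, depending only on the data, such that $(X,Y)$ stays in the closed cone $\cC=\{(x,y):y^2\le Mxy\}$ and
\begin{equation}\label{lower}
X_t^2\le c_1X_tY_t\,\big(\E_t[G^{-2}]\big)^{1/2}.
\end{equation}
\end{lemma}
\pf
By the product rule, the derivative of $J$ at $u$ in a direction $v$ is
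\[
2\,\E\int_0^T\Big[v_1^\top(R_1u_1+B_1Y_-+D^\top Z)+\int_\cZ v_2^\top(R_2u_2+B_2Y_-+F^\top K)\dd\nu\Big]\dd t .
\]
Take $v=(h_1u_1,h_2(z)u_2(z))$ with bounded predictable scalars $h_1,h_2$. Since $\Pi_1,\Pi_2$ are cones, $u+sv\in\mathcal U$ for all small $|s|$. The derivative therefore vanishes, which gives \eqref{stat}.

By \eqref{stat}, the drift of $XY$ is $-f$, so $X_tY_t=\E_t[GX_T^2+\int_t^Tf\dd s]$. The standard estimate for linear backward equations gives
\[
Y_t^2\le c\,\E_t\Big[G^2X_T^2+\int_t^TQ^2X^2\dd s\Big]\le MX_tY_t .
\]

For \eqref{lower}, put $\pi_1=-D(R_1+D^\top D)^{-1}B_1$ and $\pi_2=-F(R_2+F^\top F)^{-1}B_2$. Let $\zeta_t=1$ and, for $s\ge t$,
\[
\mathrm d\zeta=\zeta_-\Big[-\Big(A+\int_\cZ E^\top\pi_2\dd\nu\Big)\dd s+\pi_1^\top\mathrm dW+\int_\cZ\pi_2^\top\tilde N(\mathrm ds,\mathrm dz)\Big].
\]
The drift of $\zeta X$ is $\zeta[(B_1+D^\top\pi_1)^\top u_1+\int_\cZ(B_2+F^\top\pi_2)^\top u_2\dd\nu]$. We have $B_1+D^\top\pi_1=R_1(R_1+D^\top D)^{-1}B_1$, and likewise for the second term. So this drift is bounded in absolute value by $c|\zeta|\sqrt f$. The Cauchy--Schwarz inequality yields
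\[
X_t^2\le cX_tY_t\,\E_t\Big[\zeta_T^2/G+\int_t^T\zeta^2\dd s\Big].
\]
Since $\E_t\sup_s\zeta_s^4\le c$ and $G$ is bounded above, \eqref{lower} follows.
\eof

We now build a Bellman function on $\cC$. Put $\eps=1/(8M)$. Three further constants, $\kappa\ge1$, $\gamma>0$ and $r$, will be chosen in this order. \emph{Below, $c$ does not depend on $\kappa,\gamma,r$, while $c_*$ may depend on them. The number $r$ is always taken large in terms of $\kappa$, $\gamma$ and the data.}

For $x\ge r$ and $0\le y\le Mx$, define
\[
\varrho=y+\frac{\kappa x}{\log x},\qquad \tau=\log\varrho,\qquad \phi=\tau^{5-t/T},\qquad \theta=\frac{200}{\eps}\,\frac{\log\tau}{\tau},
\]
and
\[
g=\begin{cases}\gamma\,\tau^{-2}&\text{if }\psi=\psi_1,\\ \gamma\,\tau^{-3}\log^2\tau&\text{if }\psi=\psi_2.\end{cases}
\]
For large $r$ we have
\begin{equation}\label{sizes}
|\tau-\log x|\le\log\log x,\qquad \tau^{-3}\le g<\theta^2\le1,\qquad y+gx\le\varrho .
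\end{equation}
Set
\begin{equation}\label{V}
V(t,x,y)=\phi\,(xy-H),\qquad H=\eps\Big(y^2+\frac{y^3}{y+\theta x}\Big)+g\Big(x^2+\frac{gx^3}{gx+\theta y}\Big).
\end{equation}
The two fractions in $H$ are there to pay for jumps that start from a large or a small ratio $y/x$.

\begin{lemma}\label{deriv}
For $x\ge r$ and $0\le y\le Mx$, the following hold with constants depending only on $M$.
\begin{enumerate}[(a)]
\item $V_x=\phi[(1+\beta_1)y+O(gx)]$ and $V_y=\phi[(1+\beta_2)x+O(y)]$, where $|\beta_1|,|\beta_2|\le2\theta$. Moreover $\beta_1\ge\eps\theta/5$ if $y\ge\theta x$, and $\beta_2\ge\eps\theta/5$ if $\theta y\le gx$.
\item $V_{xx}\le\phi(-2g+c\kappa\tau^{-2})$, $\ V_{yy}\le\phi(-2\eps+c/\kappa)$, and $|V_{xy}-\phi|\le c\theta\phi$.
\item $|V_x-yV_{xy}|^2\le c\phi^2(\theta^3xy+g^2x^2+\tau^{-2}y^2)$.
\end{enumerate}
\end{lemma}
\pf
First regard $\tau$ as an independent variable, and denote the expression for $V$ in \eqref{V} by $\Phi(t,\tau,x,y)$. Let
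\[
a(s)=1+\frac1{1+s},\quad a_1=2a-sa',\quad a_2=2a-2sa'+s^2a'',\quad s_1=\frac{\theta x}y,\quad s_2=\frac{\theta y}{gx},
\]
with values at $y=0$ taken by continuity. Then $H=\eps y^2a(s_1)+gx^2a(s_2)$, and for fixed $\tau$,
\begin{align*}
H_x&=\eps\theta y\,a'(s_1)+gx\,a_1(s_2),& H_y&=\eps y\,a_1(s_1)+\theta x\,a'(s_2),\\
H_{xx}&=\eps\theta^2a''(s_1)+g\,a_2(s_2),& H_{yy}&=\eps\,a_2(s_1)+\theta^2g^{-1}a''(s_2),\\
H_{xy}&=\eps\theta\,a_1'(s_1)+\theta\,a_1'(s_2),& H_x-yH_{xy}&=\eps\theta y\,s_1a''(s_1)+gx\,a_2(s_2).
\end{align*}
The functions $a,a',a_1,a_1',a_2$ are bounded on $[0,\infty)$ and remain bounded under repeated application of $s\partial_s$. Also $a_2\ge2$, $0\le sa''\le\sqrt s$, $0\le-a'\le1$, and $-a'\ge1/4$ on $[0,1]$. This gives (a)--(c) for $\Phi$, with $\beta_1=-\eps\theta a'(s_1)$ and $\beta_2=-\theta a'(s_2)$, and even with $\eps\theta/4$ in place of $\eps\theta/5$.

It remains to account for the dependence of $\tau$ on $(x,y)$. The first two $\tau$-derivatives of $\log\phi$, $\log\theta$ and $\log g$ are $O(1/\tau)$. Hence
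\[
|\Phi_\tau|+|\Phi_{\tau\tau}|\le\frac{c\phi\,x(y+gx)}\tau,\qquad|\Phi_{\tau x}|\le\frac{c\phi\,(y+gx)}\tau,\qquad|\Phi_{\tau y}|\le\frac{c\phi\,x}\tau .
\]
With $w=\kappa x/(\varrho\log x)\le1$, we have
\[
|\tau_x|\le\frac wx,\quad|\tau_{xx}|\le\frac{2w}{x^2},\quad\tau_y=\frac1\varrho,\quad|\tau_{yy}|=\frac1{\varrho^2},\quad|\tau_{xy}|\le\frac1{x\varrho}.
\]
The chain rule and \eqref{sizes} now give
\begin{gather*}
|V_x-\Phi_x|\le c\phi(y+gx)/\tau,\qquad|V_y-\Phi_y|\le c\phi x/\tau,\\
|V_{xx}-\Phi_{xx}|\le c\kappa\phi/\tau^2,\qquad|V_{yy}-\Phi_{yy}|\le c\phi/\kappa,\qquad|V_{xy}-\Phi_{xy}|\le c\phi/\tau .
\end{gather*}
Since $1/\tau=o(\theta)$, the lemma follows.
\eof

Fix $\kappa$ so large that $V_{yy}\le0$. Let $\chi:\R_+\to[0,1]$ be smooth, with $\chi=0$ on $[0,r]$, $\chi=1$ on $[2r,\infty)$ and $|\chi'|\le2/r$. Define $U$ on $[0,T]\times\cC$ by
\[
U(t,x,y)=U(t,-x,-y)=\chi(x)V(t,x,y)\qquad(x\ge0).
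\]
Then $U$ is concave in $y$ on $\cC$, and it extends smoothly to a neighborhood of $[0,T]\times\cC$. We extend $\tau,\phi,\theta,g$ by the same symmetry. Call $(x,y)\in\cC$ \emph{regular} if
\[
|x|\ge r^2\quad\text{and}\quad|y|\ge8g|x|,
\]
and let $\cB$ be the set of the other points of $\cC$. Since $\eps y^2+gx^2\le H\le2(\eps y^2+gx^2)$,
\begin{equation}\label{reg}
U\ge\tfrac12\phi\,xy\quad\text{and}\quad U_t\le-\frac{\log\tau}{2T}\,\phi\,xy\qquad\text{at regular points.}
\end{equation}

Write $(x,y)=(X_{t-},Y_{t-})$. Let $F_k$ be the $k$-th row of $F$, and for each mark $z$ put
\begin{gather*}
x_k=x+E_kx+F_ku_2,\qquad y_k=y+K_k,\\
\dot x=B_2^\top u_2-\sum_k(x_k-x),\qquad\dot y=-\sum_k(1+E_k)(y_k-y).
\end{gather*}
Thus $(x_k,y_k)$ is the position after a jump of $N_k$ with mark $z$. Since $(X,Y)$ never leaves $\cC$, taking compensators shows that $(x_k,y_k)\in\cC$ almost everywhere. It\^o's formula for $U(t,X,Y)$ will involve the terms
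\begin{align*}
\cI&=U_x(Ax+B_1^\top u_1)-U_y(Ay+Qx)+\tfrac12U_{xx}|Du_1|^2+U_{xy}Z^\top Du_1+\tfrac12U_{yy}|Z|^2,\\
\cJ(z)&=\sum_k\big[U(t,x_k,y_k)-U(t,x,y)\big]+U_x\dot x+U_y\dot y .
\end{align*}
These terms and \eqref{stat} are unchanged when $x,y,u,Z,K$ all change sign. So we may assume $x\ge0$ in estimating them.

Let $\bar x=\max\{|x|,|x_1|,\dots,|x_{n_2}|\}$, define $\bar y$ likewise, and put $\Sigma=\sum_kx_ky_k$. Note that $\bar y\le M\bar x$. By \eqref{stat}, $\delta|u_2|^2\le u_2^\top R_2u_2+|Fu_2|^2\le c|u_2|\bar x$. Hence
\begin{equation}\label{dots}
|\dot x|\le c\bar x,\qquad|\dot y|\le c\bar y .
\end{equation}
Expanding the products and using \eqref{stat} again, we find
\[
\Sigma-n_2xy+y\dot x+x\dot y=yB_2^\top u_2+K^\top Fu_2=-u_2^\top R_2u_2 .
\]
Therefore
\begin{equation}\label{mass}
0\le\Sigma\le n_2xy-y\dot x-x\dot y\le c|x|\bar x .
\end{equation}
The next estimate is the source of the exponent $1/3$.

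\begin{lemma}\label{jump}
We always have $\cJ\le c_*(1+|x|^3)$. If $(x,y)$ is regular, then
\[
\cJ\le c_2\big(1+\theta^3/g\big)\phi\,xy,
\]
where $c_2$ depends only on $M$, $\delta$, the dimensions and the bound for the coefficients.
\end{lemma}
\pf
Let $\hat x=\max\{x,r^2\}$. Suppose first that $\bar x>\hat x\log^4\hat x$, and put $\bar\phi=(\log\bar x)^{5-t/T}$. For every $k$ we have $U(t,x_k,y_k)\le c\bar\phi\,x_ky_k$. For some $k$ we have $|x_k|=\bar x$, and by \eqref{sizes} we may then subtract $c^{-1}\bar\phi\,\bar x^2\log^{-3}\bar x$ from this bound. At $(x,y)$ we have $|U|\le c\bar\phi x^2$ and $|U_x|+|U_y|\le c\bar\phi x$. By \eqref{dots} and \eqref{mass},
\[
\cJ\le\bar\phi\,\bar x\,\big(cx-c^{-1}\bar x\log^{-3}\bar x\big)\le0
\]
for large $r$. We may therefore assume $\bar x\le\hat x\log^4\hat x$. The same bounds, without the negative term, give $\cJ\le c\hat x^2\log^9\hat x$. This proves the first assertion.

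Now let $(x,y)$ be regular, so that $\hat x=x$. Put $\theta_0=\eps\theta/5=40\tau^{-1}\log\tau$. We claim that for every $k$,
\begin{equation}\label{arrival}
U(t,x_k,y_k)\le\phi\big[(1+\theta_0)x_ky_k-\tfrac12(\eps y_k^2+gx_k^2)+xy\big].
\end{equation}
Let a subscript $k$ denote evaluation at $(x_k,y_k)$. If $|x_k|\ge x\log^{-4}x$, then $|x_k|\ge2r$, and $|\tau_k-\tau|\le7\log\tau$ by \eqref{sizes}. Hence $\phi/2\le\phi_k\le(1+\theta_0)\phi$ and $\phi_kg_k\ge\phi g/2$, which give \eqref{arrival}. If $|x_k|<x\log^{-4}x$, then either $|x_k|\le r$ or $\tau_k\le\tau$, so $U(t,x_k,y_k)\le\phi x_ky_k$. In this case $\eps y_k^2+gx_k^2\le cx^2\log^{-8}x\le gx^2\le xy$, and \eqref{arrival} holds again.

Sum \eqref{arrival} over $k$. Using $U(t,x,y)\ge0$, $\eps y^2+gx^2\le xy$, Lemma \ref{deriv}(a) and \eqref{dots}, we obtain
\[
\frac\cJ\phi\le(1+\theta_0)\Sigma+(1+\beta_1)y\dot x+(1+\beta_2)x\dot y-\tfrac12(\eps\bar y^2+g\bar x^2)+c(xy+gx\bar x+y\bar y).
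\]
Choose $\mu=\beta_1$ if $y\ge\theta x$, $\mu=\beta_2$ if $\theta y\le gx$, and $\mu=\theta_0$ otherwise. The first two ranges are disjoint because $g<\theta^2$, and always $\theta_0\le\mu\le2\theta$. By \eqref{mass}, the first three terms on the right sum to at most
\[
cxy+(\beta_1-\mu)y\dot x+(\beta_2-\mu)x\dot y\le cxy+c\theta y\bar x\,\one_{\{y<\theta x\}}+c\theta x\bar y\,\one_{\{\theta y>gx\}} .
\]
Maximizing the resulting quadratic in $\bar x$ and $\bar y$ gives
\[
\frac\cJ\phi\le c\Big(xy+gx^2+y^2+\frac{\theta^2y^2}g\one_{\{y<\theta x\}}+\theta^2x^2\one_{\{\theta y>gx\}}\Big).
\]
Here $gx^2+y^2\le cxy$, and each of the last two terms is at most $\theta^3xy/g$.
\eof

\begin{lemma}\label{drift}
One can choose $\gamma$, and then $r$, depending only on the data, so that
\[
U_t+\cI+\int_\cZ\cJ\dd\nu\le c_*\big(1+|u_1|^2+|x|^3\one_\cB(x,y)\big).
\]
If $\psi=\psi_2$, one may take $\gamma=4c_2(200/\eps)^3\nu(\cZ)T$.
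\end{lemma}
\pf
By \eqref{stat} and $U_{yy}\le0$,
\begin{equation}\label{Ibound}
\cI\le A(xU_x-yU_y)-QxU_y+(U_x-yU_{xy})B_1^\top u_1-U_{xy}\,u_1^\top R_1u_1+\tfrac12U_{xx}|Du_1|^2 .
\end{equation}
For $x\le2r$ this is at most $c_*(1+|u_1|^2)$. For $x>2r$ we claim that
\begin{equation}\label{I2}
\cI\le c\phi(xy+gx^2).
\end{equation}
The first two terms in \eqref{Ibound} obey this bound by Lemma \ref{deriv}(a), because $Q\ge0$ and $U_y\ge-c\phi y$. Note also that $U_{xy}\ge\phi/2$.

\underline{The case $\psi=\psi_1$.} By Lemma \ref{deriv}(b), we can choose $\gamma\ge1$ so that $U_{xx}\le-g\phi$. By Assumption \ref{A1}, the last two terms in \eqref{Ibound} then sum to at most $-\delta g\phi|u_1|^2/2$. By Lemma \ref{deriv}(c), the last three sum to at most
\[
c\phi\,g^{-1}(\theta^3xy+g^2x^2+\tau^{-2}y^2).
\]
In this case $\theta^3\le g$ and $\tau^{-2}\le g$, so \eqref{I2} holds.

\underline{The case $\psi=\psi_2$.} Take $\gamma$ as in the statement. Since $R_1\ge\delta I$ and $U_{xx}\le c\kappa\phi\tau^{-2}$, the last two terms in \eqref{Ibound} sum to at most $-\delta\phi|u_1|^2/4$. We get the preceding bound without the factor $g^{-1}$, and \eqref{I2} holds again.

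On $\cB$ the lemma now follows from these bounds on $\cI$, Lemma \ref{jump} and $|U_t|\le c_*|x|^3$. At a regular point, \eqref{reg}, \eqref{I2} and Lemma \ref{jump} give
\[
U_t+\cI+\int_\cZ\cJ\dd\nu\le\phi\,xy\Big[-\frac{\log\tau}{2T}+c+c_2\nu(\cZ)\frac{\theta^3}g\Big].
\]
The last term in the bracket is at most $c_2\nu(\cZ)$ if $\psi=\psi_1$, and equals $(\log\tau)/(4T)$ if $\psi=\psi_2$. So the bracket is negative for large $r$.
\eof

The integrability of $1/G$ enters only through the set $\cB$.

\begin{lemma}\label{bad}
Let $\lambda=8(16c_1\gamma)^{1/2}$ if $\psi=\psi_1$, and $\lambda=8(16c_1\gamma)^{1/3}$ if $\psi=\psi_2$. Then for all $t\in[0,T]$,
\[
\E\big[|X_t|^3\one_\cB(X_t,Y_t)\big]\le c_*\,\E\, e^{\lambda\psi(G)} .
\]
\end{lemma}
\pf
It suffices to work on the $\mathcal F_t$-measurable event where $|X_t|\ge r^2$ and $|Y_t|<8g|X_t|$. Here $g$ and $\tau$ are evaluated at $(X_t,Y_t)$. Put $h=16c_1g$, so that $h\le1/\tau$ for large $r$. By \eqref{lower}, $\E_t[G^{-2}]\ge4h^{-2}$, and hence
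\[
\E_t\big[G^{-2}\one_{\{G\le h\}}\big]\ge3h^{-2}\ge1 .
\]
The definitions of $g$ and $\lambda$ give $\lambda\psi(h)/2\ge4\tau\ge3\log|X_t|$. Since $\psi$ decreases,
\[
|X_t|^3\le e^{\lambda\psi(h)/2}\,\E_t\big[G^{-2}\one_{\{G\le h\}}\big]\le\E_t\big[G^{-2}e^{\lambda\psi(G)/2}\big]\le c_*\,\E_t\,e^{\lambda\psi(G)} .
\]
Taking expectations proves the lemma.
\eof

\noindent\textbf{Proof of Theorem \ref{main}:}
(i) If $x_0=0$, then $J(u;0)=0$, so $X_T=0$, and $u=0$ by Lemma \ref{coercive}. By scaling we may thus assume $|x_0|=1$. Then $U(0,X_0,Y_0)=0$ and $J(u;x_0)\le J(0;x_0)\le c$.

We use $G\ge g_0$ for two qualitative facts. By \eqref{lower}, $|Y|\ge g_0|X|/c_1$ at all times, and hence also at almost every point $(x_k,y_k)$. Together with \eqref{mass}, this gives $\bar x\le c|x|/g_0$. So the jumps of $U(t,X,Y)$ are locally bounded and can be compensated. Also, since $g\to0$ as $|x|\to\infty$, the process visits only a bounded part of $\cB$. So $U(t,X_t,Y_t)$ is bounded below by a constant.

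At a jump of $\alpha$ only $Y$ moves, and $U(t,x,y+\Delta L)-U(t,x,y)-U_y\Delta L\le0$ by concavity. By It\^o's formula,
\[
U(t,X_t,Y_t)-\int_0^t\Big[U_t+\cI+\int_\cZ\cJ\dd\nu\Big]\dd s
\]
is therefore bounded above by a local martingale starting from zero. Localization, Fatou's lemma and Lemmas \ref{drift} and \ref{bad} yield
\[
\E\, U(T,X_T,Y_T)\le c_*\big(\E\, e^{\lambda\psi(G)}+\|u\|^2\big).
\]
At regular points, $U(T,x,y)\ge4\tau^4gx^2\ge x^2\log|x|$ by \eqref{sizes} and \eqref{reg}. On $\cB$ we have $|U|+x^2\log^+|x|\le c_*(1+|x|^3)$. Lemma \ref{bad} at $t=T$ and Lemma \ref{coercive} now give
\[
\E\big[X_T^2\log^+|X_T|\big]\le c_*\big(\E\, e^{\lambda\psi(G)}+\E X_T^2\big).
\]
The function $(c_*+1)s^2-s^2\log^+s$ is bounded above on $\R_+$, and $\E X_T^2$ is finite. Hence $\E X_T^2\le c_*\E\, e^{\lambda\psi(G)}$, with a new $c_*$. As $\kappa,\gamma,r$ depend only on the data, Lemma \ref{coercive} gives \eqref{apriori}.

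(ii) Let $J_n$ be the cost with terminal weight $G_n=\max\{G,1/n\}$. It is convex and continuous, and it is coercive by Lemma \ref{coercive}. So it has a minimizer $u^n$ in the closed convex set $\mathcal U$. Since $\psi(G_n)\le\psi(G)$, part (i) shows that every $u^n$ satisfies \eqref{apriori}. A subsequence converges weakly to some $u^*\in\mathcal U$, which also satisfies \eqref{apriori}. Along this subsequence, for every $v\in\mathcal U$,
\[
J(u^*;x_0)\le\liminf J(u^n;x_0)\le\liminf J_n(u^n;x_0)\le\lim J_n(v;x_0)=J(v;x_0).
\]
If $u'$ is also optimal, the parallelogram identity gives $J(u^*-u';0)=0$. Since $G>0$ almost surely, the corresponding terminal state vanishes, and Lemma \ref{coercive} gives $u'=u^*$.
\eof

\section{Counterexamples for the LQ problem \eqref{LQ}}\label{sec:ex}

Consider the problem
\begin{equation}\label{model}
\text{minimize}\quad\E[GX_T^2],\qquad X_T=1+\int_0^Tu\dd S,
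\end{equation}
over predictable square-integrable $u\ge0$. We use two choices of $S$. Both are instances of \eqref{LQ} with one regime and all dimensions equal to one. Coefficients not listed are zero.
\begin{itemize}
\item \emph{Poisson model.} Here $S$ is a compensated Poisson process with intensity $\nu>0$. Take $\cZ$ to be one point, $F=R_1=1$, $\Pi_1=\{0\}$ and $\Pi_2=\R_+$. Apart from the lower bound on $G$, this is Case III of \cite{SX}.
\item \emph{Brownian model.} Here $S=W$. Take $D=F=R_2=1$, $\Pi_1=\R_+$ and $\Pi_2=\{0\}$. Apart from the lower bound on $G$, this belongs to both Case I and Case II.
\end{itemize}

\begin{theorem}\label{counter}
For all $T,\nu>0$ and in each model, there is a weight $0<G\le1$, measurable with respect to $(S_t)_{t\le T}$, such that problem \eqref{model} has no optimal control, although
\begin{align*}
\E\exp\Big(\tfrac1{30}(\nu T)^{1/3}\,\psi_2(G)\Big)<\infty&\qquad\text{in the Poisson model},\\
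\E\exp\Big(\tfrac13\,\psi_1(G)\Big)<\infty&\qquad\text{in the Brownian model}.
\end{align*}
\end{theorem}

The proof uses two lemmas. The first builds finite staircases, and the second combines them into one weight.

A \emph{trial} on an interval $(t_1,t_2]$ is the event that $S$ jumps in this interval (Poisson model), or that $W_{t_2}-W_{t_1}$ exceeds a given level (Brownian model). A trial $\Gamma$ satisfies
\begin{equation}\label{trial}
\one_\Gamma-\PP(\Gamma)=\int_{t_1}^{t_2}h\dd S\qquad\text{with }h\ge0\text{ predictable and square integrable.}
\end{equation}
In the Poisson model, $h_t=e^{-\nu(t_2-t)}$ up to and including the first jump in the interval, and $h_t=0$ afterwards. In the Brownian model, $h_t$ is a Gaussian density evaluated at $W_t-W_{t_1}$. A Brownian trial of any probability in $(0,1)$ fits into any interval. A Poisson trial of probability $q\le1/2$ needs an interval of length $-\nu^{-1}\log(1-q)\le2q/\nu$.

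\begin{lemma}\label{stair}
Let $\frac12=p_m\ge p_{m+1}\ge\dots\ge p_{n+1}>0$, and let $q_j>0$ satisfy $2q_jp_j\le p_{j+1}$ for $m\le j\le n$. Suppose that $\Gamma_m,\Gamma'_m,\dots,\Gamma_n,\Gamma'_n$ are trials on successive disjoint subintervals of $(T/2,T]$, with $\PP(\Gamma_j)=\PP(\Gamma_j')=q_j$. Then there are functions $G\in(0,1]$ and $\xi$ of these trials such that
\begin{equation}\label{pair}
\xi=1+\int_{T/2}^T\hat u\dd S,\qquad G\xi=\frac12+\int_{T/2}^T\hat v\dd S,\qquad\hat u,\hat v\ge0,\qquad\hat u\hat v=0,
\end{equation}
with predictable square-integrable $\hat u,\hat v$. Moreover, for $\psi\in\{\psi_1,\psi_2\}$ and $\lambda>0$,
\begin{equation}\label{moments}
\E\,\xi^2\ge\sum_{j=m}^n\frac1{2q_j}\prod_{i=m}^j(1-p_i)^2,\qquad
\E\, e^{\lambda\psi(G)}\le e^{\lambda\psi(1)}+\sum_{j=m}^nq_m\cdots q_j\,e^{\lambda\psi(q_jp_j^2)} .
\end{equation}
\end{lemma}
\pf
The hypotheses imply $q_j\le1/2$. Put $x_m=1$ and $y_j=p_jx_j$, and define $x_{j+1}$ and $g_j$ by
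\begin{equation}\label{rec}
x_j=q_jx_{j+1}+(1-q_j)y_j,\qquad y_j=q_jy_{j+1}+(1-q_j)g_jx_{j+1}.
\end{equation}
Then
\[
q_jp_{j+1}+(1-q_j)g_j=\frac{y_j}{x_{j+1}}=\frac{q_jp_j}{1-(1-q_j)p_j}.
\]
The right side lies between $q_jp_j+q_j(1-q_j)p_j^2$ and $2q_jp_j\le p_{j+1}$. Hence
\begin{equation}\label{gj}
q_jp_j^2\le g_j\le p_{j+1}.
\end{equation}

Move a point in the plane from $(x_m,y_m)=(1,\frac12)$, stopping at the first failed trial.
\begin{itemize}
\item Trial $\Gamma_j$ moves $(x_j,y_j)$ to $(x_{j+1},y_j)$ on success, and to $(y_j,y_j)$ on failure.
\item Trial $\Gamma'_j$ moves $(x_{j+1},y_j)$ to $(x_{j+1},y_{j+1})$ on success, and to $(x_{j+1},g_jx_{j+1})$ on failure.
\end{itemize}
Define $\xi$ and $G$ by letting $(\xi,G\xi)$ be the final position. Thus $G=1$ after a failure of $\Gamma_j$, $G=g_j$ after a failure of $\Gamma'_j$, and $G=p_{n+1}$ if no trial fails.

By \eqref{rec}, on the event that all earlier trials succeed, the horizontal and vertical increments are
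\[
(x_{j+1}-y_j)(\one_{\Gamma_j}-q_j)\qquad\text{and}\qquad(p_{j+1}-g_j)x_{j+1}(\one_{\Gamma'_j}-q_j).
\]
Both coefficients are nonnegative, by \eqref{gj} and the identity $x_{j+1}-y_j=x_j(1-p_j)/q_j$. So \eqref{trial} gives \eqref{pair}.

The horizontal increments are orthogonal, and the one with index $j$ has second moment
\[
(q_m\cdots q_{j-1})^2\,x_j^2(1-p_j)^2\,\frac{1-q_j}{q_j}.
\]
Since $q_ix_{i+1}\ge(1-p_i)x_i$, the first bound in \eqref{moments} follows. If $G\ne1$, then the last trial performed is some $\Gamma'_j$. This has probability at most $q_m\cdots q_j$, and then $G\ge q_jp_j^2$ by \eqref{gj}. This proves the second bound.
\eof

\begin{lemma}\label{glue}
Fix $\psi$ and $\lambda$. Suppose that $\E\,\xi^2/\E\, e^{\lambda\psi(G)}$ is unbounded over the staircases of Lemma \ref{stair}. Then there is a weight $0<G\le1$, measurable with respect to $(S_t)_{t\le T}$, such that $\E\, e^{\lambda\psi(G)}<\infty$ and \eqref{model} has no optimal control.
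\end{lemma}
\pf
Choose staircases $(G_k,\xi_k,\hat u_k,\hat v_k)$, $k\ge1$, with $\E\,\xi_k^2\ge2^kb_k$, where $b_k=\E\, e^{\lambda\psi(G_k)}\ge1$. Choose disjoint events $\Omega_k$, determined by $(S_t)_{t\le T/2}$, with $\PP(\Omega_k)=\eta\,2^{-k}/b_k$ for some $\eta>0$. This is possible because the first jump time, or $W_{T/2}$, has a continuous distribution. These events are independent of the staircases.

Put $(G,\xi)=(G_k,\xi_k)$ on $\Omega_k$, and $(G,\xi)=(\frac12,1)$ elsewhere. Then
\[
\E\, e^{\lambda\psi(G)}<\infty,\qquad\E\,\xi^2=\infty .
\]
By \eqref{pair}, $\E[(G_k\xi_k)^2]\le\E[G_k\xi_k^2]=\frac12$. It follows that $\E[G\xi^2]=\frac12$ and $G\xi=\frac12+\int_0^T\hat v\dd S$, where $\hat v=\one_{(T/2,T]}\sum_k\one_{\Omega_k}\hat v_k\ge0$ is square integrable. For every admissible $u$ we get
\[
\E[G\xi X_T]=\tfrac12+\E\int_0^Tu\hat v\dd\langle S\rangle\ge\tfrac12,
\]
and therefore
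\[
\E[GX_T^2]\ge\tfrac12+\E[G(X_T-\xi)^2].
\]
The admissible control $\one_{(T/2,T]}\sum_{k\le l}\one_{\Omega_k}\hat u_k$ costs at most $\frac12+\sum_{k>l}\PP(\Omega_k)$. So the value of the problem is $\frac12$, and an optimal control would have $X_T=\xi$. This is impossible, since $X_T\in L^2$.
\eof

\noindent\textbf{Proof of Theorem \ref{counter}:}
We verify the hypothesis of Lemma \ref{glue} by letting $n\to\infty$ in Lemma \ref{stair}.

\underline{The Poisson model.} Put $\sigma=\nu T/8$, $l=\log n$ and $m=\lceil\sqrt l\,\rceil$. Let $p_m=\frac12$ and
\[
q_j=\frac\sigma{jl}\quad(m\le j\le n),\qquad p_j=\frac1{16j}\sqrt{\frac l{\log j}}\quad(m<j\le n+1).
\]
For large $n$, the $p_j$ decrease and $2q_jp_j\le q_j\le1/(64j)\le p_{j+1}$. The trials need total time at most $4\nu^{-1}\sum_jq_j\le4\sigma/\nu=T/2$. So Lemma \ref{stair} applies.

We have
\[
\sum_{j=m+1}^np_j\le\frac{\sqrt l}{16}\int_1^n\frac{\mathrm ds}{s\sqrt{\log s}}=\frac l8 .
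\]
Since $1-p\ge e^{-2p}$ for $0\le p\le1/2$, the term $j=n$ in \eqref{moments} gives, for large $n$,
\[
\E\,\xi^2\ge\frac{nl}{2\sigma}\cdot\frac14e^{-l/2}\ge\sqrt n .
\]
On the other hand, $q_jp_j^2\ge\sigma/(256j^3\log j)$ for $m\le j\le n$, and as $j\to\infty$,
\[
\psi_2\Big(\frac\sigma{256j^3\log j}\Big)\sim\Big(\frac{18432}{\nu T}\Big)^{1/3}j\log j .
\]
Note that $18432<27^3$. With $\lambda=(\nu T)^{1/3}/30$ and $n$ large, we thus have $e^{\lambda\psi_2(q_jp_j^2)}\le j^{9j/10}$ for $m\le j\le n$. Also $q_m\cdots q_j\le m!/j!$. Hence
\[
\E\, e^{\lambda\psi_2(G)}\le e^{\lambda\psi_2(1)}+m!\sum_{j\ge1}\frac{j^{9j/10}}{j!}=n^{o(1)},
\]
because the series converges and $\log m!=O(\sqrt l\log l)$. The ratio in Lemma \ref{glue} tends to infinity.

\underline{The Brownian model.} Take $m=1$, $p_j=1/(2j)$ and $q_j=1/4$, which satisfy the hypotheses of Lemma \ref{stair}. Since $(1-p_i)^2\ge(i-1)/i$ for $i\ge2$, we have $\prod_{i\le j}(1-p_i)^2\ge1/(4j)$. Thus $\E\,\xi^2\ge\sum_{j\le n}1/(2j)\to\infty$. Moreover $\psi_1(q_jp_j^2)=4j$ and $e^{4/3}<4$, so $\E\, e^{\psi_1(G)/3}$ stays bounded by \eqref{moments}.
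\eof

For the Poisson model, let $\lambda^*(\nu,T)$ be the infimum of those $\lambda$ for which \eqref{model} has an optimal control whenever $0<G\le1$ and $\E\, e^{\lambda\psi_2(G)}<\infty$.

\begin{corollary}\label{critical}
There is an absolute constant $c_0$ such that, for all $\nu,T>0$,
\[
\tfrac1{30}(\nu T)^{1/3}\le\lambda^*(\nu,T)\le c_0(\nu T)^{1/3}.
\]
\end{corollary}
\pf
The lower bound is Theorem \ref{counter}. For the upper bound we track the constants in Section \ref{sec:solv}. In this model $C=0$, $X_t=\E_tX_T$, $Y_t=\E_t[GX_T]$ and $X_tY_t=\E_t[GX_T^2]$. So Lemma \ref{adjoint} holds with $M=c_1=1$, and the constant $c_2$ of Lemma \ref{jump} is absolute. Lemma \ref{drift} then makes $\gamma$ an absolute multiple of $\nu T$, and Lemma \ref{bad} gives $\lambda=8(16\gamma)^{1/3}$.
\eof

\begin{remark}
Theorem \ref{counter} has an unconstrained version with two noises. Run the trials $\Gamma'_j$ on an independent copy of $S$ that does not enter the state equation, and allow all real $u$. In Lemma \ref{glue} one then has $\E[G\xi X_T]=\frac12$ for every $u$, and the rest of the proof is unchanged. So both thresholds remain exact, up to the value of $\lambda$, for unconstrained problems.
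\end{remark}

\begin{remark}\label{rem:free}
Suppose that there is neither a constraint nor a second noise, so that $u$ is real and $G\in(0,1]$ is a functional of $S$. Then $\E[G^{-2}]<\infty$ already suffices, since $X_T=G^{-1}/\E[G^{-1}]$ is attainable and optimal. The constraint $u\ge0$ alone therefore changes a second-moment condition into \eqref{i1} or \eqref{i2}. Even this simplest cost is not uniformly convex when $\operatorname{ess\,inf}G=0$. To see this, start from $x_0=0$, replicate $\one_{\{G<s\}}-\PP(G<s)$, and let $s\downarrow0$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AGRS} K.~Astala, J.~T.~Gill, S.~Rohde and E.~Saksman, Optimal regularity for planar mappings of finite distortion, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 27 (2010), 1--19.
\bibitem{Bi} J.-M.~Bismut, Linear quadratic optimal stochastic control with random coefficients, \emph{SIAM J. Control Optim.} 14 (1976), 419--444.
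\bibitem{Bu} D.~L.~Burkholder, Boundary value problems and sharp inequalities for martingale transforms, \emph{Ann. Probab.} 12 (1984), 647--702.
\bibitem{CK} A.~\v{C}ern\'y and J.~Kallsen, On the structure of general mean-variance hedging strategies, \emph{Ann. Probab.} 35 (2007), 1479--1531.
\bibitem{CS} C.~Czichowsky and M.~Schweizer, Cone-constrained continuous-time Markowitz problems, \emph{Ann. Appl. Probab.} 23 (2013), 764--810.
\bibitem{Da} G.~David, Solutions de l'\'equation de Beltrami avec $\|\mu\|_\infty=1$, \emph{Ann. Acad. Sci. Fenn. Ser. A I Math.} 13 (1988), 25--70.
\bibitem{DMSSS} F.~Delbaen, P.~Monat, W.~Schachermayer, M.~Schweizer and C.~Stricker, Weighted norm inequalities and hedging in incomplete markets, \emph{Finance Stoch.} 1 (1997), 181--227.
\bibitem{DWXZ} K.~Ding, J.~Wen, J.~Xiong and X.~Zhang, Stochastic Riccati equations with jumps for indefinite linear-quadratic control: A stochastic value-flow approach, arXiv:2605.13204 (2026).
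\bibitem{Fa} D.~Faraco, Milton's conjecture on the regularity of solutions to isotropic equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 20 (2003), 889--909.
\bibitem{HSX} Y.~Hu, X.~Shi and Z.~Q.~Xu, Constrained stochastic LQ control with regime switching and application to portfolio selection, \emph{Ann. Appl. Probab.} 32 (2022), 426--460.
\bibitem{HSX4} Y.~Hu, X.~Shi and Z.~Q.~Xu, Comparison theorems for multi-dimensional BSDEs with jumps and applications to constrained stochastic linear-quadratic control, arXiv:2311.06512 (2023).
\bibitem{HZ} Y.~Hu and X.~Y.~Zhou, Constrained stochastic LQ control with random coefficients, and application to portfolio selection, \emph{SIAM J. Control Optim.} 44 (2005), 444--466.
\bibitem{IS} T.~Iwaniec and C.~Sbordone, Quasiharmonic fields, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 18 (2001), 519--572.
\bibitem{JS} J.~Jacod and A.~N.~Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.
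\bibitem{KT} M.~Kohlmann and S.~Tang, Minimization of risk and linear quadratic optimal control theory, \emph{SIAM J. Control Optim.} 42 (2003), 1118--1142.
\bibitem{SX} X.~Shi and Z.~Q.~Xu, Constrained stochastic linear quadratic control under regime switching with controlled jump size, arXiv:2412.19100 (2024).
\bibitem{SLY} J.~Sun, X.~Li and J.~Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, \emph{SIAM J. Control Optim.} 54 (2016), 2274--2308.
\bibitem{SXY} J.~Sun, J.~Xiong and J.~Yong, Indefinite stochastic linear-quadratic optimal control problems with random coefficients: Closed-loop representation of open-loop optimal controls, \emph{Ann. Appl. Probab.} 31 (2021), 460--499.
\bibitem{Wo} W.~M.~Wonham, On a matrix Riccati equation of stochastic control, \emph{SIAM J. Control} 6 (1968), 681--697.
\bibitem{ZYM} F.~Zhang, Z.~Yang and Q.~Meng, Degenerate stochastic linear-quadratic control and backward stochastic Riccati equations with compensating measures, arXiv:2612.01354 (2026).
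\end{thebibliography}

\end{document}
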